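# Decentralized Rounding in Convex Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Several agents hold nearby points of a polytope. Each must output a random vertex whose mean is exactly its own point. They share a random seed, cannot communicate, and want to output the same vertex. On the Birkhoff polytope, this step causes the exponential bound of the decentralized queuing algorithm of Sentenac, Boursier and Perchet, who asked whether a polynomial guarantee exists.

We solve this problem for every convex polytope, by comparison with a coordinator who sees all the points. In dimension $d$, the worst-case disagreement rate without communication exceeds the coordinator's by at most $d$ times a logarithm of the number of facets and of the conditioning. This holds for any number of agents, and the factor $d$ is necessary. We deduce a geometric characterization of the polytopes with polynomially regular decompositions. They include the Birkhoff polytope, the matching polytopes of general graphs and matroid intersection polytopes, for which we also give a polynomial time algorithm.

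## 1 Introduction

A centralized scheduler often computes a fractional schedule and then draws a feasible schedule with that mean. Learning agents cannot simply imitate it. Each one computes the fractional schedule from its own estimates, and nearly equal inputs may be rounded to unrelated outputs, even with a common seed.

Sentenac et al. (2021) met this obstacle in the queuing model of Gaitonde and Tardos (2020). Their algorithm ADeQuA relies on a Birkhoff von Neumann (BvN) decomposition under which two $K\times K$ doubly stochastic matrices give different permutations with probability at most $2^{O(K^2)}\|P-P'\|_\infty$. They left open whether a polynomial constant exists, even with unlimited computation.

The same obstacle appears with any set of feasible schedules. It raises a broader question: how much is lost by rounding without communication?

Consider agents whose points form a set of diameter $D$ in a polytope. A coordinator who sees these points can make the outputs coincide, except with probability $\kappa D$. The best constant $\kappa$ has a simple meaning: every subset of diameter $D$ fits in a copy of the polytope, shrunk by the factor $\kappa D$ and placed inside it. Let $\Lambda$ be the best constant when each agent sees only its own point and the seed.

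**Theorem 1 (Theorem 4, informal).** *For every polytope of dimension $d$ and diameter $1$, with $M$ facets or $M$ vertices,*
$$\kappa\ \le\ \Lambda\ \le\ O\big(d\log(M\kappa)\big)\,\kappa .$$
*Whatever $M$ is, $\Lambda=O(d^2\kappa\log 2\kappa)$. For the cube, $\Lambda=\Omega(d)\,\kappa$.*

Polynomial regularity is thus achievable without communication exactly when a coordinator can achieve it.

The difficulty lies at the boundary. A point can be close to $d$ nested faces, at $d$ unrelated scales, and losing a constant factor at each of them gives an exponential bound. Our algorithm moves the agents along martingales so that, until they first make different choices, their spread never grows in expectation. The losses then add up instead of multiplying.

Section 2 defines the problem and Section 3 gives the lower bound. Section 4 presents the algorithm and its guarantees, and Section 5 returns to queues. All proofs are in the appendices.

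### 1.1 Additional related work

On the simplex, our problem is correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2007). It was recently studied on the hypersimplex (Naor et al., 2025; Anari et al., 2026), where constant stretch is now known (Cesari and Colomboni, 2026). These results are sharper than ours on their own polytopes, and use their specific structure.

A Bernoulli factory outputs an unbiased vertex from coin flips alone. If it uses few flips on every input, sharing the coins' randomness gives a regular rounding. Factories exist only for affine slices of the cube (Niazadeh et al., 2023), which in general excludes matching and matroid polytopes. For the Birkhoff polytope, the factory of Paes Leme and Niazadeh (2026) uses $O(K^8\delta_*^{-2}\log(K/\delta_*))$ flips, where $\delta_*$ is an additional parameter of the instance.

The law of a rounding is a system of generalized barycentric coordinates. Continuous ones always exist (Kalman, 1961), and Floater et al. (2014) bound the gradients of Wachspress coordinates on simple polytopes. Finding such coordinates is also a Lipschitz selection problem. The general finiteness principle of Fefferman and Shvartsman (2018) tests a number of points exponential in the dimension of the sets from which one selects. Here $d+1$ points suffice, with a polynomial loss up to a logarithm.

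We borrow several tools. Random ball carving is from Charikar et al. (1998) and Calinescu et al. (2005). Its analysis by volume ratios that telescope across scales is from Fakcharoenphol et al. (2004) and Mendel and Naor (2007). Lee and Naor (2005) used random partitions to build Lipschitz maps. The truncation in Lemma 2 is familiar from Frank–Wolfe analyses (Garber and Hazan, 2016).

## 2 Rounding model

Let $\mathcal P$ be a polytope of dimension $d\ge1$ with vertex set $V$. We identify its affine hull with $\mathbb R^d$. Distances are Euclidean, and $B(x,s)$ is a closed ball.

A **rounding** is a measurable map $\psi:\mathcal P\times[0,1]\to V$ with $\mathbb E[\psi(x,\omega)]=x$ for all $x\in\mathcal P$, where the seed $\omega$ is uniform. It is **$L$-regular** if, for every finite $X\subseteq\mathcal P$,
$$\mathbb P\big(\psi(\cdot,\omega)\text{ is not constant on }X\big)\le L\operatorname{diam}X .$$
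Let $\Lambda$ be the infimum of such $L$ over all roundings. Sentenac et al. only require this inequality for pairs.

For a nonempty $X\subseteq\mathcal P$, define
$$\tau(X)=\min\{t\in[0,1]:\ X\subseteq(1-t)z+t\mathcal P\text{ for some }z\in\mathcal P\},\qquad \kappa=\sup_{\operatorname{diam}X>0}\frac{\tau(X)}{\operatorname{diam}X}.$$
For fixed $z\in\mathcal P$, the sets $(1-t)z+t\mathcal P$ increase with $t$. The next lemma shows that $\kappa$ is exactly the centralized counterpart of $\Lambda$.

**Lemma 1.** *For finite $X$, $\tau(X)$ is the least probability of disagreement among jointly distributed random vertices $(v_x)_{x\in X}$ with $\mathbb E v_x=x$. For any $X$, $\tau(X)$ is the supremum of $\tau(Y)$ over subsets $Y\subseteq X$ of at most $d+1$ points. Consequently $\kappa\le\Lambda$.*

Let $h$ be the least distance from a vertex to the affine hull of a facet not containing it.

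**Lemma 2.** $1/\operatorname{diam}\mathcal P\le\kappa\le(d+1)/h$.

The two closest existing bounds are the following. Neither is used in our proofs.

**Theorem 2 (Sentenac et al., 2021, Lemma 3).** *The Birkhoff polytope has a rounding under which any $P$ and $P'$ disagree with probability at most $2^{2(K^2-K+1)}\|P-P'\|_\infty$.*

**Theorem 3 (Floater et al., 2014).** *If $\mathcal P$ is simple, its Wachspress coordinates $(\beta_v)$ satisfy $\sum_v|\nabla\beta_v|\le 2d/h$.*

A polytope is simple when each vertex lies on exactly $d$ facets. The Birkhoff polytope is not simple for $K\ge3$.

## 3 The case for a dimension factor

Decentralization has a cost even for a product of segments.

**Proposition 1.** *For $\mathcal P=[0,1]^d$, we have $\kappa=1$ and $\Lambda\ge d/(2\sqrt2)$.*

*Sketch of proof.* Take a point whose coordinates decrease geometrically. Decreasing coordinate $k$ must, on average, remove probability from the vertices whose last nonzero coordinate is $k$. These $d$ sets of vertices are disjoint, so the losses add up. The complete proof is in Appendix A.

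## 4 A decentralized algorithm

In this section, $\operatorname{diam}\mathcal P=1$ and $0\in\mathcal P$ unless stated otherwise, so that $\kappa\ge1$. Set
$$\rho=\frac1{8\kappa},\qquad m=\Big\lceil\log_2\frac4\rho\Big\rceil,\qquad q=2^{-m}\in\Big(\frac\rho8,\frac\rho4\Big].$$
For a face $F$, let $E(F)$ be the linear space parallel to $\operatorname{aff}F$. Orthogonal projection on a subspace $S$ is written $\Pi_S$.

**Digits.** If $B(b,2\rho)$ meets $\mathcal P$, their intersection has diameter at most $1/(2\kappa)$. Hence some $z\in\mathcal P$ satisfies
$$B(b,2\rho)\cap\mathcal P\subseteq\tfrac12(z+\mathcal P).\tag{1}$$
Let $z(b)$ be the solution of least norm. This choice is semialgebraic, hence measurable. An agent at a point $x$ of this set can stop at $z$ with probability $1/2$, and otherwise continue from $2x-z\in\mathcal P$. This is like reading one digit of a binary expansion of $x$.

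**Carving.** Given a probability measure $\pi$, draw $b_1,b_2,\dots$ independently from $\pi$ using the seed. Let $\mathrm{Carve}(x,\pi,R)$ be the first of them in $B(x,R)$. Nearby agents usually obtain the same center, and hence the same digit.

Each digit carries a risk of disagreement, so the expansion must be made finite. Algorithm 1 does so by climbing a chain of faces. The face $G(x,s)$ and the measure $\pi_F$ are defined in Sections 4.1 and 4.2. Every random draw uses a fresh part of the seed.

> **Algorithm 1.** Input: $x\in\mathcal P$. Set $E^-=\{0\}$ and repeat the following *phase*.
>
> 1. **Locate.** Draw $\theta$ uniformly in $[\rho,3\rho/2]$. Set $F=G(x,\theta)$.
> 2. **Flatten.** Let $S=E(F)\cap(E^-)^\perp$, and let $\nu$ be uniform on $S\cap B(0,2)$. Set $x\leftarrow x-\Pi_Sx+\mathrm{Carve}(\Pi_Sx,\nu,\rho/4)$ and $E^-\leftarrow E(F)$.
> 3. **Zoom.** Let $p$ be the projection of $x$ on $\operatorname{aff}F$, and $w=\min(1,4|x-p|/\rho)$. Draw $U$ uniformly in $[0,1)$. If $U\ge w$, stop at $p$. Otherwise set $x\leftarrow p+(x-p)/w$.
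> 4. **Expand.** Let $\pi$ be $\pi_F$ translated by $p$. Repeat $m$ times:
>    - draw $R$ uniformly in $[\rho/2,\rho]$ and set $z=z(\mathrm{Carve}(x,\pi,R))$;
>    - with probability $1/2$, stop at $z$; otherwise apply $y\mapsto2y-z$ to both $x$ and $\pi$.
>
> On stopping at a point, draw a vertex according to that point's barycentric coordinates in a fixed triangulation of $\mathcal P$ with vertex set $V$.

Flattening erases the agents' differences in the directions parallel to $F$. Zooming skips all the scales at which $x$ looks like a point of $F$. The $m$ digits then magnify the picture until a larger face appears.

### 4.1 Choice of a face

Let $G(x,s)$ be the intersection of all facets at distance less than $s$ from $x$, or $\mathcal P$ if there are none. The distance is to the facet itself, not to its affine hull. This face shrinks as $s$ grows, and
$$G(y,s+|x-y|)\subseteq G(x,s).\tag{2}$$
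Let $T(F)$ be the polyhedron defined by the inequalities of the facets containing $F$.

**Lemma 3.** *Let $x\in\mathcal P$, $0<s<1/(2\kappa)$ and $G=G(x,s)$. Then $G$ is nonempty and $\operatorname{dist}(x,G)\le2\kappa s$. Moreover, $\mathcal P$ and $T(G)$ coincide in the open ball of radius $s$ around $x$.*

In phase $j$, denote the initial point by $x_j$, the selected face by $F_j$, and the point after zooming by $y_j$. Statements about them apply whenever the run reaches them.

**Lemma 4.** *All current and stopping points lie in $\mathcal P$. For $0<s\le2\rho$,*
$$G(x_j,qs)\subseteq G(y_j,qs)\subseteq G(x_{j+1},s).\tag{3}$$
*Moreover $F_j\subsetneq G(y_j,2q\rho)\subseteq F_{j+1}$. There are at most $d+1$ phases, and at most $d$ of them reach Step 4.*

### 4.2 Choice of a carving measure

**Lemma 5.** *Let $X$ be a finite set of diameter at most $D$, and let $x\in X$.*

*(i) If $X$ lies in the unit ball of $S$, then $\mathrm{Carve}(x,\nu,\rho/4)$ has mean $x$. This carving is nonconstant on $X$ with probability at most $8D\dim S/\rho$.*

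*(ii) Suppose $\pi$ gives positive mass to all balls of positive radius centered in $X$, and $R$ is uniform in $[\rho/2,\rho]$. Then $\mathrm{Carve}(\cdot,\pi,R)$ is nonconstant on $X$ with probability at most*
$$\frac{4D}\rho\Big(1+\ln\frac{\pi(B(x,2\rho))}{\pi(B(x,\rho/4))}\Big).$$

With a uniform measure, this logarithm could be of order $d$ at every digit. We instead put mass on the faces above $F$, so that a phase only pays for the dimensions about to be discovered.

Let $\operatorname{ch}(F)$ be the number of maximal chains of faces $F=H_0\subsetneq\dots\subsetneq H_c=\mathcal P$, where $c=d-\dim F$. For $F\ne\mathcal P$, define $\pi_F$ by three draws:

- a uniformly random such chain;
- an independent index $a\in\{1,\dots,c\}$, with probability $2^{-a}$ for $a<c$ and $2^{1-c}$ for $a=c$;
- a uniform point of the $a$-dimensional ball $E(H_a)\cap E(F)^\perp\cap B(0,2)$.

**Lemma 6.** *Let $F\subsetneq G$ be nonempty faces, let $p\in\operatorname{aff}F$, and let $\pi$ be $\pi_F$ translated by $p$. If $y\in p+E(F)^\perp$ and $\operatorname{dist}(y,G)\le s\le1$, then*
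$$\pi(B(y,2s))\ge\frac{\operatorname{ch}(G)}{\operatorname{ch}(F)}\Big(\frac s4\Big)^{\dim G-\dim F}.$$

Taking $G=\mathcal P$ shows that every carving in Step 4 terminates almost surely.

### 4.3 Regularity guarantees

We now drop the normalization of the diameter. Let $\operatorname{fl}(\mathcal P)$ be the number of flags of $\mathcal P$, that is, of maximal chains of nonempty faces.

**Theorem 4.** *For every polytope, Algorithm 1 defines an $L$-regular rounding with*
$$L=200\,\kappa\,\Big(\ln\operatorname{fl}(\mathcal P)+16\,d\ln(2\kappa\operatorname{diam}\mathcal P)\Big).$$
*If $\mathcal P$ has $M$ facets or $M$ vertices, then $\ln\operatorname{fl}(\mathcal P)\le d\ln M$. In all cases, $\ln\operatorname{fl}(\mathcal P)\le d^2\ln(3\kappa\operatorname{diam}\mathcal P)$.*

By Proposition 1, this bound is attained on the cube up to a factor $O(\log d)$. Its first consequence answers the question of Sentenac et al.

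**Corollary 1.** *The Birkhoff polytope has an $O(K^4\log K)$-regular rounding for the Frobenius norm. In particular, any $P$ and $P'$ disagree with probability $O(K^5\log K)\|P-P'\|_\infty$.*

*Every polytope with vertices in $\{0,1\}^n$, defined by constraints whose left-hand coefficients are in $\{0,\pm1\}$, has an $O(n^{7/2})$-regular rounding.*

The second statement allows exponentially many constraints. It covers matchings and perfect matchings of general graphs, matroid intersection, arborescences and stable sets of perfect graphs (see Schrijver, 2003, for their descriptions).

Theorem 4 also shows that $d+1$ points already witness any obstruction to polynomial regularity.

**Corollary 2.** *Suppose any $d+1$ points $x_0,\dots,x_d$ of $\mathcal P$ are the means of laws $\gamma_0,\dots,\gamma_d$ on $V$ with $\mathrm{TV}(\gamma_i,\gamma_j)\le L_0|x_i-x_j|$. Then*
$$\Lambda=O\big(d^3L_0\log(2dL_0\operatorname{diam}\mathcal P)\big).$$
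*For a family of polytopes of diameter $1$, roundings with constants polynomial in $d$ exist if and only if $\kappa$ is polynomially bounded. This holds both for pairs and for arbitrary finite sets.*

Next, with other coordinates, the simplicity assumption of Theorem 3 can be removed.

**Corollary 3.** *Every polytope has Lipschitz functions $\beta_v\ge0$ with $\sum_v\beta_v(x)=1$ and $\sum_v\beta_v(x)v=x$, such that almost everywhere*
$$\sum_v|\nabla\beta_v|=O\Big(\frac{d^3}h\log\frac{2d\operatorname{diam}\mathcal P}h\Big).$$

We do not claim that Algorithm 1 is efficient. A variant is, at the price of a larger constant. It is stated in the real number model, with square roots, floors and uniform draws.

**Theorem 5.** *Let $\mathcal P\subset\mathbb R^n$ be a rational polytope of diameter at most $1$. Suppose we are given a strong separation oracle, a bound on the encoding length of its defining inequalities, and a rational $h_0\in(0,h]$. Then an $O(n^6/h_0^3)$-regular rounding can be computed with polynomially many operations and oracle calls.*

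After rescaling, this gives polynomial time and polynomial regularity for all the combinatorial examples above.

## 5 Application to queuing systems

Suppose that any number of agents hold estimates within distance $\delta$ of a fractional schedule $x$, and apply an $L$-regular rounding with a fresh seed. With probability at least $1-2L\delta$, they all select the schedule that a central planner would have drawn from $x$.

In the model of Sentenac et al., $N\le K$ queues with arrival rates $\lambda_i$ use $K$ servers with rates $\mu_k$. Let $Q_t^i$ be the length of queue $i$, $\underline\lambda$ the least arrival rate, and $\bar\mu$ the mean service rate. With rates sorted decreasingly, the margin is $\Delta=\min_{k\le N}\frac1k\sum_{i\le k}(\mu_{(i)}-\lambda_{(i)})$. Inserting Corollary 1 in their black box theorem removes the exponential factor.

**Corollary 4.** *Let $\Delta>0$ and $K\ge2$. Run ADeQuA with the rounding of Corollary 1 and the dominant mapping of Appendix D. For all $i$, $t$ and $r\in\mathbb N$,*
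$$\mathbb E[(Q_t^i)^r]\le C_rKN\Big(\frac{N^2K^{11}\log^2K}{\min(1,K\bar\mu)\,\underline\lambda\,\Delta^4}\Big)^{5r/4}.$$

This corollary is an illustration, and its exponents are not optimized. Freund et al. (2022) already obtained polynomial time-averaged queue lengths by a different method, in a model where queues submit bids.

## 6 Conclusion

Exact rounding without communication is governed by one geometric quantity, the rate $\kappa$ at which small sets fit into small copies of the polytope. When the number of facets and $\kappa\operatorname{diam}\mathcal P$ are polynomial in $d$, the worst-case price of decentralization is $d$, up to a factor $\log d$.

Three questions remain. With exponentially many facets and vertices, the price lies between $d$ and $d^2$, up to a logarithm. We do not know whether the logarithm of $\kappa\operatorname{diam}\mathcal P$ is necessary. Finally, the polynomial time variant does not reach the bound of Theorem 4.

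## References

- N. Anari, A. Haqi, E. Ma. On rounding on the hypersimplex. arXiv:2606.00996, 2026.
- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.
- T. Cesari, R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.
- M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
- J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 2004.
- C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *GAFA*, 2018.
- M. Floater, A. Gillette, N. Sukumar. Gradient bounds for Wachspress coordinates on polytopes. *SIAM J. Numer. Anal.*, 2014.
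- D. Freund, T. Lykouris, W. Weng. Efficient decentralized multi-agent learning in asymmetric bipartite queueing systems. arXiv:2206.03324, 2022.
- J. Gaitonde, É. Tardos. Stability and learning in strategic queuing systems. *EC*, 2020.
- D. Garber, E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM J. Optim.*, 2016.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- T. Holenstein. Parallel repetition: simplifications and the no-signaling case. *STOC*, 2007.
- J. Kalman. Continuity and convexity of projections and barycentric coordinates in convex polyhedra. *Pacific J. Math.*, 1961.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
- J. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
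- A. Marshall, I. Olkin. *Inequalities: Theory of Majorization and Its Applications*. Academic Press, 1979.
- M. Mendel, A. Naor. Ramsey partitions and proximity data structures. *JEMS*, 2007.
- J. Naor, N. Raju, A. Shetty, A. Srinivasan, R. Valieva, D. Wajc. Dimension-free correlated sampling for the hypersimplex. Preprint, 2025.
- R. Niazadeh, R. Paes Leme, J. Schneider. Combinatorial Bernoulli factories. *Bernoulli*, 2023.
- R. Paes Leme, R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.
- A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- F. Sentenac, E. Boursier, V. Perchet. Decentralized learning in online queuing systems. *NeurIPS*, 2021. arXiv:2106.04228.

## A Proofs of Sections 2 and 3

For a facet $f$, let $\ell_f$ be the signed distance to $\operatorname{aff}f$, nonnegative on $\mathcal P$. It is affine and $1$-Lipschitz.

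### A.1 Proof of Lemma 1

Suppose the vertices $v_x$ disagree with probability $t<1$. Let $z$ be their common mean conditionally on agreement. Then each $x\in X$ lies in $(1-t)z+t\mathcal P$, so $t\ge\tau(X)$.

Conversely, let $t=\tau(X)$ and write each $x\in X$ as $(1-t)z+tx'$ with $x'\in\mathcal P$. With probability $1-t$, give everyone the same random vertex of mean $z$. Otherwise, give each $x$ a random vertex of mean $x'$.

For fixed $t$, the sets $\{z\in\mathcal P:x\in(1-t)z+t\mathcal P\}$, indexed by $x\in X$, are compact and convex in $\mathbb R^d$. Helly's theorem gives the second claim. Thus $\kappa$ is a supremum over finite sets, and the first claim gives $\kappa\le\Lambda$. ∎

### A.2 Proof of Lemma 2

The lower bound follows from $\tau(\mathcal P)=1$.

Let $X$ have diameter at most $D>0$. Write one point $x\in X$ as a convex combination $\sum_i\alpha_iv_i$ of at most $d+1$ vertices. Set
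$$\alpha_i'=(\alpha_i-D/h)_+,\qquad t=1-\sum_i\alpha_i'\in\big(0,(d+1)D/h\big],$$
and choose $z\in\mathcal P$ with $(1-t)z=\sum_i\alpha_i'v_i$.

Fix a facet $f$ and $y\in X$. If $\sum_i\alpha_i'\ell_f(v_i)$ is nonzero, some $v_i\notin f$ has lost weight exactly $D/h$. The sum is then at most $\ell_f(x)-D\le\ell_f(y)$. In both cases $(1-t)\ell_f(z)\le\ell_f(y)$. Hence $(y-(1-t)z)/t\in\mathcal P$, and $\tau(X)\le t$. ∎

Note that $z$ was computed from $x$, $D$ and $h$ alone, and that any positive lower bound on $h$ can be used.

### A.3 Proof of Proposition 1

A set of diameter $D\le1$ lies in a subcube of side $D$, so $\kappa\le1$. The endpoints of an edge give equality.

Fix a rounding $\psi$. Call *level* of a nonzero vertex the index of its last nonzero coordinate. Let $g_k(y)$ be the probability that $\psi(y,\omega)$ has level $k$. Since $\psi$ is unbiased,
$$y_k-\sum_{i>k}y_i\le g_k(y)\le y_k .$$
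Let $\delta=3^{-d}$ and $n_k=3^{d-k}$. Draw $x$ with independent coordinates, $x_k$ being uniform in $\{\delta,2\delta,\dots,n_k\delta\}$. Given the other coordinates, the average over $x_k$ telescopes, so
$$\mathbb E\big[g_k(x)-g_k(x-\delta e_k)\big]\ge\frac{n_k\delta-\sum_{i>k}n_i\delta}{n_k}\ge\frac\delta2 .$$
Hence some $x$ satisfies $\sum_k\big(g_k(x)-g_k(x-\delta e_k)\big)\ge d\delta/2$.

The events "$\psi(x,\omega)$ has level $k$ and $\psi(x-\delta e_k,\omega)$ does not" are disjoint, and their probabilities sum to at least $d\delta/2$. Each implies disagreement on $\{x,x-\delta e_1,\dots,x-\delta e_d\}$, a set of diameter at most $\sqrt2\,\delta$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 3

Let $t=2\kappa s<1$. There is $z\in\mathcal P$ with $B(x,s)\cap\mathcal P\subseteq(1-t)z+t\mathcal P$. Every point of this intersection is a convex combination giving positive weight to $z$. So every facet meeting $B(x,s)$ contains $z$. Thus $z\in G$, and $|x-z|\le t$.

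Now let $y\in T(G)$ with $|y-x|<s$, and suppose $y\notin\mathcal P$. The segment $[x,y]$ leaves $\mathcal P$ through a facet $f$ with $\ell_f(y)<0$. This facet is at distance less than $s$ from $x$, so it contains $G$. This contradicts $y\in T(G)$. ∎

### B.2 Proof of Lemma 4

**Steps 2 and 3.** Write $T=T(F_j)$. By Lemma 3, $\mathcal P$ and $T$ coincide in the open ball of radius $\rho$ around $x_j$.

We have $y_j=\Phi(x_j)$, where $\Phi$ is a translation along $E(F_j)$ followed by a homothety of ratio $1/w\ge1$ centered in $\operatorname{aff}F_j$. Both maps preserve $T$ and the affine hull of every facet containing $F_j$. Each moves the current point by at most $\rho/4$, so that point stays in $\mathcal P$. Stopping requires $w<1$. In that case $p\in T$ and $|p-x_j|<\rho/2$, so $p\in\mathcal P$.

Let $s\le\rho/2$, and suppose a facet $f$ contains a point $y$ with $|y-y_j|<s$. Then $|y-x_j|<\rho$, so $f\supseteq F_j$. The point $\Phi^{-1}(y)$ lies in $T\cap\operatorname{aff}f$, at distance less than $s$ from $x_j$. It therefore lies in $f$. This proves
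$$G(x_j,s)\subseteq G(y_j,s)\qquad\text{for }s\le\rho/2.\tag{4}$$

**One digit.** The carving center is within $\rho$ of the current point $x$. By (1), the sets $\mathcal P$ and $\frac12(z+\mathcal P)$ coincide in $B(x,\rho)$. In particular $2x-z\in\mathcal P$.

Let $s\le2\rho$, and let $f$ be a facet at distance less than $s$ from $2x-z$. Choose $y'$ in the relative interior of $f$ with $|y'-(2x-z)|<s$. The point $y=(y'+z)/2$ satisfies $|y-x|<s/2\le\rho$.

Near $y$, the set $\frac12(z+\mathcal P)$ is a half-space with $y$ on its boundary and with the outer normal of $f$. The same then holds for $\mathcal P$. So $y$ lies on the facet of $\mathcal P$ having this normal, which is $f$. Therefore
$$G(x,s/2)\subseteq G(2x-z,s).$$
Applying this $m$ times, and using (4), gives (3).

**Progress.** Let $G=G(y_j,2q\rho)$. By (3),
$$F_j\subseteq G(x_j,2q\rho)\subseteq G\subseteq G(x_{j+1},2\rho)\subseteq F_{j+1}.$$
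Lemma 3 gives $\operatorname{dist}(y_j,G)\le q/2\le\rho/8$. After zooming, $\operatorname{dist}(y_j,\operatorname{aff}F_j)\ge\rho/4$. Hence $G\ne F_j$. Finally, if $F_j=\mathcal P$, then $w=0$ and the run stops in Step 3. ∎

### B.3 Proof of Lemma 5

We use an elementary inequality. If $g$ is monotone and $R$ is uniform in $[a,b]$, then
$$\mathbb E\,|g(R+D)-g(R-D)|=\frac1{b-a}\Big|\int_{b-D}^{b+D}g-\int_{a-D}^{a+D}g\Big|\le\frac{2D}{b-a}\,|g(b+D)-g(a-D)|.\tag{5}$$

Fix $R\ge D$ and consider the first center that falls in $B(x,R+D)$. If it falls in $B(x,R-D)$, every point of $X$ selects it. The probability of a nonconstant carving is thus at most
$$1-\frac{\pi(B(x,R-D))}{\pi(B(x,R+D))}.\tag{6}$$

(i) The case $S=\{0\}$ is trivial. Otherwise, the center is uniform in $S\cap B(x,\rho/4)$, so its mean is $x$. For $D\le R=\rho/4$, (6) equals $1-\big(\frac{R-D}{R+D}\big)^{\dim S}\le2D\dim S/R$. For larger $D$, the claimed bound exceeds $1$.

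(ii) We may again assume $D\le\rho/4$. With $g(s)=\ln\pi(B(x,s))$, (6) is at most $g(R+D)-g(R-D)$. Apply (5). ∎

### B.4 Proof of Lemma 6

Let $a=\dim G-\dim F$ and $W=E(G)\cap E(F)^\perp$. The random chain passes through $G$ with probability at least $\operatorname{ch}(G)/\operatorname{ch}(F)$. The index equals $a$ with probability at least $2^{-a}$.

Choose $g\in G$ with $|g-y|\le s$, and set $u=\Pi_{E(F)^\perp}(g-p)$. Then $u\in W$, $|u|=\operatorname{dist}(g,\operatorname{aff}F)\le1$, and $|p+u-y|\le s$. The ball $W\cap B(u,s)$ is a fraction $(s/2)^a$ of $W\cap B(0,2)$, and its translate by $p$ lies in $B(y,2s)$. ∎

### B.5 Proof of Theorem 4

Call *move* an execution of Step 1, 2 or 3, or one digit of Step 4. Each move preserves the conditional mean of the point, and the number of moves is bounded by Lemma 4. The output therefore has mean $x$. On the null event that a carving does not terminate, output any vertex.

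Fix a finite set $X$. Run the algorithm from all its points, using the same block of the seed for move $i$. The runs are *together* as long as they have selected the same faces and carving centers and made the same stopping decisions. They *split* at the first move where this fails.

While the runs are together, the differences between their points are orthogonal to $E^-$. Indeed, Step 2 removes their components in $S$, and Steps 3 and 4 create no component in $E(F)$. The runs thus share $p$, $\pi$ and $z$. If they never split, they output the same vertex.

Let $D_0=\operatorname{diam}X$. Let $D_i$ be the diameter of the current points after move $i$ if the runs are together and have not stopped, and $0$ otherwise. Let $\mathcal F_i$ be generated by the first $i$ blocks of the seed.

**The diameter is a supermartingale.** Step 1 does not change the points, and Step 2 projects their differences orthogonally. A digit doubles the differences, and the runs continue with probability $1/2$.

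In Step 3, take two points $p+u$ and $p+u'$ with $0<|u|\le|u'|$, so that their weights satisfy $w\le w'$. The vector $(w/w')u'$ has norm $w\max(|u'|,\rho/4)$, which lies between $|u|$ and $|u'|$. The function $t\mapsto|u-tu'|$ is nondecreasing where $t|u'|\ge|u|$. Hence
$$w\,\Big|\frac uw-\frac{u'}{w'}\Big|=\Big|u-\frac w{w'}u'\Big|\le|u-u'| .$$
The probability that all runs continue is the smallest of their weights, which is zero if some $u$ vanishes. In all cases,
$$\mathbb E[D_i\mid\mathcal F_{i-1}]\le D_{i-1}.\tag{7}$$

**The cost of a move.** Fix one reference run. We assign to its move $i$ an $\mathcal F_{i-1}$-measurable cost $c_i\ge0$, equal to zero after it has stopped, such that
$$\mathbb P(\text{split at move }i\mid\mathcal F_{i-1})\le\frac4\rho\,c_iD_{i-1}.\tag{8}$$
We also bound the total cost along every trajectory. Write $D=D_{i-1}$.

*Step 1.* Let $g(s)=\dim G(x_j,s)$, and take $c_i=1+g(\rho/2)-g(2\rho)$. For $D>\rho/2$, (8) is trivial. Otherwise, (2) shows that every run selects a face between $G(x_j,\theta+D)$ and $G(x_j,\theta-D)$. A split then requires $g(\theta-D)-g(\theta+D)\ge1$, and (5) gives (8).

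By (3), $G(x_j,\rho/2)\subseteq G(x_{j+1},2\rho)$. The dimension differences thus sum to at most $d$, and the total cost of Step 1 is at most $2d+1$.

*Step 2.* By Lemma 5(i), take $c_i=2\dim S$. The subspaces $S$ are mutually orthogonal, so the total cost is at most $2d$.

*Step 3.* The weights differ by at most $4D/\rho$, so take $c_i=1$. The total cost is at most $d+1$.

*Step 4.* Let $\pi$ be the measure at the start of this step in phase $j$, and set $\beta_k=\ln\pi(B(y_j,2^{1-k}\rho))\le0$. After $k$ digits, the point and the measure have undergone the same homothety of ratio $2^k$. By Lemma 5(ii), the next digit can be given cost $1+\beta_k-\beta_{k+3}$. The digits of the phase cost at most
$$m-3\beta_{m+2}=m+3\ln\frac1{\pi(B(y_j,q\rho/2))}.$$

Let $G_j=G(y_j,2q^2\rho)$. By Lemma 4, $G_j\supsetneq F_j$. By Lemma 3, $\operatorname{dist}(y_j,G_j)\le q^2/2\le q\rho/4$. Define
$$\Psi(F)=\ln\operatorname{ch}(F)+13(d-\dim F)\ln(2\kappa).$$
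This function is nonnegative and decreases as $F$ grows. Apply Lemma 6 with $s=q\rho/4$, and note that $16/(q\rho)\le2^{13}\kappa^2\le(2\kappa)^{13}$. The digits of phase $j$ then cost at most
$$m+3\big(\Psi(F_j)-\Psi(G_j)\big).$$

If phase $j+2$ is reached, two applications of (3) give
$$G_j\subseteq G(x_{j+1},2q\rho)\subseteq G(x_{j+2},2\rho)\subseteq F_{j+2}.$$
Summing separately over even and odd phases yields
$$\sum_j\big(\Psi(F_j)-\Psi(G_j)\big)\le2\Psi(F_1)\le2\ln\operatorname{fl}(\mathcal P)+26\,d\ln(2\kappa).$$

Finally, $m\le\log_2(64\kappa)\le9\ln(2\kappa)$ and $5d+2\le11d\ln(2\kappa)$. Adding the four steps, we obtain almost surely
$$\sum_ic_i\le A:=6\ln\operatorname{fl}(\mathcal P)+98\,d\ln(2\kappa).$$

**Summation.** The variable $A_i=A-c_1-\dots-c_i$ is nonnegative and $\mathcal F_{i-1}$-measurable. By (7),
$$\mathbb E[A_iD_i]\le\mathbb E[A_iD_{i-1}]=\mathbb E[A_{i-1}D_{i-1}]-\mathbb E[c_iD_{i-1}].$$
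Thus $\sum_i\mathbb E[c_iD_{i-1}]\le AD_0$. By (8), the runs split with probability at most $32\kappa AD_0\le LD_0$. Rescaling gives the result for any diameter.

**Counting flags.** A flag is specified by $d$ facets when read downwards, and by $d$ vertices when read upwards. Hence $\operatorname{fl}(\mathcal P)\le M^d$. Distinct vertices satisfy $\tau(\{v,v'\})=1$, so $|v-v'|\ge1/\kappa$. A volume comparison gives $|V|\le(1+2\kappa\operatorname{diam}\mathcal P)^d\le(3\kappa\operatorname{diam}\mathcal P)^d$. ∎

### B.6 Proofs of Corollaries 1 to 3

**Corollary 1.** The Birkhoff polytope has dimension $(K-1)^2$, diameter $\sqrt{2K}$ and at most $K^2$ facets, each of the form $P_{ij}=0$. So $h\ge1$, and Lemma 2 gives $\kappa\le K^2$. Apply Theorem 4, and use $\|\cdot\|_2\le K\|\cdot\|_\infty$.

For the second statement, a vertex outside a facet has integer slack at least $1$ in the corresponding constraint. Hence $h\ge n^{-1/2}$ and $\kappa=O(n^{3/2})$. Moreover $\operatorname{diam}\mathcal P\le\sqrt n$ and $\ln\operatorname{fl}(\mathcal P)\le n^2\ln2$. ∎

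**Corollary 2.** If the $d+1$ points have diameter $D$, the measure $\min_i\gamma_i$ has mass at least $1-dL_0D$. The laws can be coupled to agree with this probability, so Lemma 1 gives $\kappa\le dL_0$. Apply Theorem 4. A rounding with constant $L_0$ for pairs satisfies the hypothesis, which gives the equivalence. ∎

**Corollary 3.** Let $\beta_v(x)=\mathbb P(\psi(x,\omega)=v)$ for the rounding of Theorem 4. These functions are Lipschitz, hence almost everywhere differentiable. At an interior point $x$ of differentiability, let $X$ consist of $x$ and the points $x-\delta\nabla\beta_v/|\nabla\beta_v|$ for the nonzero gradients. For small $\delta$,
$$2L\delta\ge1-\sum_v\min_{y\in X}\beta_v(y)\ge\delta\sum_v|\nabla\beta_v(x)|-o(\delta).$$
Thus $\sum_v|\nabla\beta_v(x)|\le2L$. Conclude with Lemma 2. ∎

## C Efficient computation: proof of Theorem 5

Write $h$ for $h_0$. In this appendix, set
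$$\rho=\frac h{2(d+1)}\le\frac14,\qquad\alpha=\frac{\rho^2}8,\qquad\sigma=2\rho\alpha=\frac{\rho^3}4 .$$
For a nonempty face $F$, let $c_F$ be the average of $\dim F+1$ affinely independent vertices of $F$. Every facet $f\not\supseteq F$ misses one of them, so $\ell_f(c_F)\ge2\rho$.

We remove Step 1. Each phase instead starts with a face $F$ satisfying
$$\ell_f(x)\ge\rho\quad\text{for all facets }f\not\supseteq F.\tag{9}$$

**Flatten and zoom.** In Step 2, replace the carving by the center of the cell containing $\Pi_Sx$, in a uniformly shifted cubic grid of $S$ with side $\rho/(4n)$. This is unbiased and moves $x$ by at most $\rho/4$. It splits a set of diameter $D$ with probability at most $4nD\dim S/\rho$. Step 3 is unchanged.

By (9), both steps stay in $\mathcal P$. If the run continues, then $\operatorname{dist}(x,\operatorname{aff}F)\ge\rho/4$, and $\ell_f(x)\ge\rho/2$ for all $f\not\supseteq F$.

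**Expand.** Step 4 becomes a single move. Find the cell of $x$ in a uniformly shifted grid of $\mathbb R^n$ with side $\sigma/(2n)$. This splits a set of diameter $D$ with probability at most $2n^2D/\sigma$. Enclose the cell in a box $Q$ of twice its side, aligned with the unshifted grid. This box is rational and has diameter at most $\sigma$.

Compute $b\in Q\cap\mathcal P$ and write it as a convex combination of at most $d+1$ vertices. Since $\operatorname{dist}(b,\operatorname{aff}F)\ge\rho/8$, some vertex $v\notin F$ has weight at least $\rho/(8(d+1))$. Let $F'$ be the smallest face containing $F$ and $v$.

Consider a facet $f\not\supseteq F'$. Either $f\not\supseteq F$, and $\ell_f(b)\ge\rho/2-\sigma$, or $v\notin f$, and $\ell_f(b)\ge\rho^2/4$. In both cases $\ell_f\ge\alpha$ on $Q\cap\mathcal P$. We have $\ell_f(c_{F'})\le1$ for these facets and $\ell_f(c_{F'})=0$ for the others. Therefore
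$$Y=\Big\{\frac{y-\alpha c_{F'}}{1-\alpha}:\ y\in Q\cap\mathcal P\Big\}\subseteq\mathcal P .$$

The diameter of $Y$ is at most $\sigma/(1-\alpha)$. Apply the construction of Lemma 2 to the image of $b$. It gives $z\in\mathcal P$ with $Y\subseteq(1-t)z+t\mathcal P$, for
$$t=\frac{(d+1)\sigma}{h(1-\alpha)}=\frac\alpha{1-\alpha}.$$
Consequently, for some $x'\in\mathcal P$,
$$x=(1-2\alpha)z+2\alpha\cdot\frac{c_{F'}+x'}2 .$$
Stop at $z$ with probability $1-2\alpha$. Otherwise, continue with the face $F'$ from the point $(x-(1-2\alpha)z)/(2\alpha)=(c_{F'}+x')/2$, which satisfies (9).

To initialize, execute this move once with $F=\emptyset$, taking for $v$ the vertex of largest weight.

**Regularity.** The faces strictly increase, so the new move occurs at most $d+1$ times. Both $F'$ and $z$ depend only on $Q$ and $F$. The move multiplies differences by $1/(2\alpha)$ and continues with probability $2\alpha$, so (7) still holds. Summing the split probabilities gives the constant
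$$(d+1)\frac{2n^2}\sigma+\frac{4nd}\rho+\frac{4(d+1)}\rho=O(n^6/h^3).$$

**Computation.** Besides linear algebra, the algorithm solves $O(n)$ instances of three rational problems:

- finding a point of $\mathcal P$ in a box;
- computing a Carathéodory decomposition;
- finding affinely independent vertices that span the smallest face containing a given point.

All three are solvable in oracle-polynomial time (Grötschel et al., 1988, Sections 6.4 and 6.5). Their inputs are built from grid boxes and vertices, and have polynomial encoding length.

It remains to draw a vertex at the stopping point. The points $z$ are rational, so a Carathéodory decomposition suffices. A point $p$ from Step 3 may be irrational. However, $\ell_f(p)\ge\rho/2$ for all $f\not\supseteq F$, so $F$ contains the ball of radius $\rho/2$ around $p$ in $\operatorname{aff}F$. Write $p=v_0+\sum_is_i(v_i-v_0)$ using the vertices that define $c_F$. Using the seed, round each $s_i$ without bias to an adjacent multiple of $\rho/(2n)$. The result is a rational point of $F$ with mean $p$, which we decompose. Runs that are together perform this last operation identically. ∎

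## D Proof of Corollary 4

Write $\xi=(\lambda,\mu)$. We use Theorem 6 of Sentenac et al. (2021), with exploration probability $(N+K)t^{-1/5}$. It makes two assumptions, for some matrix norm and constants $c_1,c_2>0$.

1. If $\|\hat\xi-\xi\|_\infty\le c_1\Delta$, then $\hat P=\phi(\hat\xi)$ is doubly stochastic, $\|\hat P-\phi(\xi)\|\le L_\phi\|\hat\xi-\xi\|_\infty$, and $(\hat P\mu)_i\ge\lambda_i+c_2\Delta$ for all $i\le N$.
2. The map $\psi$ is a rounding under which any $P$ and $P'$ disagree with probability at most $L_\psi\|P-P'\|$.

Its conclusion is
$$\mathbb E[(Q_t^i)^r]\le C_r\left[\Big(\frac{N+K}\Delta\Big)^{5r}+KN\Big(\frac{N^2KL_\phi^2L_\psi^2}{\min(1,K\bar\mu)\,\underline\lambda\,\Delta^2(N+K)}\Big)^{5r/4}\right].$$

Corollary 1 gives $L_\psi=O(K^4\log K)$ in Frobenius norm. The proof of their Lemma 1, which supplies $\phi$, omits a square in the strong convexity inequality. We therefore use a different dominant mapping.

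By majorization (Marshall and Olkin, 1979), $\Delta(\xi)=\max_P\min_{i\le N}((P\mu)_i-\lambda_i)$, where $P$ ranges over doubly stochastic matrices. This formula defines a function on $\mathbb R^{N+K}$ that is $2$-Lipschitz for $\|\cdot\|_\infty$. Let $\phi_0(\xi)$ be the maximizer of least norm. When $\Delta(\xi)>0$, set
$$\phi(\xi)=\mathbb E\,\phi_0\big(\xi+\Delta(\xi)U/16\big),\qquad U\text{ uniform in }[-1,1]^{N+K},$$
and otherwise let $\phi(\xi)$ be the identity.

Suppose $\varepsilon=\|\hat\xi-\xi\|_\infty\le\Delta/16$. Every point of the cube used for $\hat\xi$ is within $\Delta/7$ of $\xi$. Its image by $\phi_0$ thus has margin at least $\Delta-4\Delta/7$ for the true rates, and so does the average $\phi(\hat\xi)$.

In each coordinate, the cubes used for $\xi$ and $\hat\xi$ have endpoints differing by at most $9\varepsilon/8$, and the longer side is at least $\Delta/8$. Their uniform laws are therefore at total variation distance at most $18(N+K)\varepsilon/\Delta$. The Birkhoff polytope has diameter $\sqrt{2K}$, so $L_\phi=O(K^{3/2}/\Delta)$. Substituting $L_\phi$ and $L_\psi$ gives the claim. ∎
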